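# How Many Candidates Does Multi-Point-Search Active Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-point-search method draws $c$ random candidates at each step and samples the one that leaves the smallest variance. We determine, up to logarithmic factors and for every $c\ge2$, how many training examples it needs in the worst case to reach the noise level. For models of dimension $\mu$ whose reproducing kernel is $O(\mu)$, the answer is $\mu+\mu^{2-1/c}/c^2$. For fixed $c$, it is $\mu^{2-1/c}$ up to a constant factor. Passive learning needs only $O(\mu\log\mu)$ examples, so a small search can be polynomially worse than no search, and about $\sqrt\mu$ candidates are needed to undo the damage. We then show that one additional test gives the optimal order $\mu+(\mu\log\mu)/c$. Finally, we prove that exhaustive search attains the volume sampling bound up to an absolute constant, in every model and at every sample size.

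**Keywords**

Active learning, multi-point-search, two-stage sampling scheme, A-optimal design, sample complexity.

## 1 Introduction

In incremental active learning, the learner chooses each sample point so as to improve an estimate of the generalization error. An exact search of the domain is rarely feasible, and a common substitute is to compare a few random candidates.

Sugiyama and Ogawa (2000) built their *multi-point-search method* on this idea. Its first stage collects linearly independent sampling functions until the bias vanishes, and its second stage reduces the variance. In both stages the best of $c$ candidates is sampled. They used $c=3$ in simulations and suggested that larger domains may call for more candidates. This leads to a quantitative question: how does the number of training examples required depend on $c$? One would expect the method to improve steadily from passive learning to exhaustive search as $c$ grows.

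Greedy minimization of the variance has mostly been analyzed in the presence of a prior. Chamon and Ribeiro (2017) bounded the reduction of the risk. Hashemi et al. (2018) did so for random candidates, following the stochastic greedy method of Mirzasoleiman et al. (2015). Mussmann (2026) bounded the risk itself, with a ratio linear in the largest leverage under the prior. These guarantees become vacuous when the prior is removed, as it is in the two-stage scheme.

Without a prior, the benchmark is *volume sampling*. With $M$ examples in dimension $\mu$, it gives an error of at most $\mu/(M-\mu+1)$ times the noise variance (Avron & Boutsidis, 2013). Osinsky (2023) proved that forward greedy selection attains this bound at $M=\mu$. Kozyrev and Osinsky (2026) attained it for all $M$ by derandomization, while their bound for forward greedy selection from a large pool is $\mu^2/M$. These greedy analyses assume that every location is examined. For clustering, it is known that taking the best of several random candidates can be worse than taking the first (Bhattacharya et al., 2020). We know of no corresponding result for experimental design.

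In this paper, we show that the expected steady improvement fails. The worst-case sample size is of order $\mu^{3/2}$ for two candidates and $\mu^{5/3}$ for three. It rises to $\mu^{2-o(1)}$ at $c\approx\log\mu$, and it becomes nearly linear again only at $c\approx\sqrt\mu$. We also give a modified method that is optimal in order for every $c$. For exhaustive search, we obtain the bound $12\mu/(M-\mu+12)$, which is smaller than $\mu^2/M$ by a factor of order $\mu$ when $M\ge2\mu$.

Section 2 sets up the problem. Section 3 states the main theorem and describes a worst-case model. Sections 4 and 5 treat the modified method and exhaustive search. The proofs are collected in the Appendix.

## 2 Formulation of the problem

A *model* consists of a probability space $(\mathcal D,\rho)$ and a $\mu$-dimensional space $H$ of functions on $\mathcal D$ with the $L^2(\rho)$ inner product. Let $K$ be its reproducing kernel. Using an orthonormal basis, we regard the sampling function $\psi_x=K(\cdot,x)$ as a vector in $\mathbf C^\mu$. Then

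$$\int\psi_x\psi_x^*\,d\rho(x)=I. \tag{1}$$

The model is called *$\kappa$-bounded* if $K(x,x)=\|\psi_x\|^2\le\kappa\mu$ for all $x$. Trigonometric polynomial spaces in any number of variables are $1$-bounded.

For a finite list $S$ of sample points, put

$$G_S=\sum_{x\in S}\psi_x\psi_x^*,\qquad T_S=\operatorname{tr}G_S^\dagger,$$

where $\dagger$ denotes the Moore–Penrose inverse. Let $P_S$ be the orthogonal projection onto the null space of $G_S$, and call its rank the *deficiency* of $S$. We write $G_m$ and $T_m$ when $S$ consists of the first $m$ sample points, and we omit the subscript for the current sample.

Suppose that the target function lies in $H$ and that the noise is uncorrelated, with mean zero and variance $\sigma^2$. The variance of the least squares learning result is then $\sigma^2T_S$. When $G_S$ is invertible, this is the whole generalization error.

**Proposition 1** *(Sugiyama & Ogawa, 2000, Corollary 1) Let a point $x$ be added to $S$.*

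*(a) When $P_S\psi_x\ne0$, the value $T_S$ increases by*

$$J_S(x)=\frac{1+\psi_x^*G_S^\dagger\psi_x}{\|P_S\psi_x\|^2}. \tag{2}$$

*(b) When $G_S$ has an inverse $B$, the value $T_S$ decreases by*

$$g(x)=\frac{\psi_x^*B^2\psi_x}{1+\psi_x^*B\psi_x}. \tag{3}$$

We set $J_S(x)=\infty$ if $P_S\psi_x=0$.

**Definition 1 (Multi-point-search)** *Let $S$ be the list of points sampled so far.*

*Stage 1 (the first $\mu$ steps): draw $c$ independent candidates from $\rho$ conditioned on $P_S\psi_x\neq0$, and sample one that minimizes $J_S$.*

*Stage 2 (all later steps): draw $c$ independent candidates from $\rho$, and sample one that maximizes $g$.*

**Definition 2 (Sample complexity)** *$M_\kappa(\mu,c)$ is the least $M\ge\mu$ such that $\Pr(T_M\le1)\ge1/2$ for every $\kappa$-bounded model of dimension $\mu$ and every tie-breaking rule.*

Passive learning, with independent points from $\rho$, reaches this goal with $O(\kappa\mu\log\mu)$ examples by the matrix Chernoff inequality (Cohen, Davenport, & Leviatan, 2013).

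## 3 Sample complexity of multi-point-search

In this section, we state the main theorem and explain where the delay comes from.

### 3.1 Main theorem

**Theorem 1** *Let $c\ge2$.*

*(a) When $\kappa\ge4$,*

$$M_\kappa(\mu,c)\ge\max\left\{\mu,\ \frac{\mu^{2-1/c}}{50000\,c^2}\right\}.$$

*(b) There are constants $C$ and $\mu_0$, depending only on $\kappa$, such that for $\mu\ge\mu_0$,*

$$M_\kappa(\mu,c)\le C\left(\mu\log^3\mu+\min\{c,\log\mu\}\,\frac{\mu^{2-1/c}}{c^2}\right).$$

**Corollary 1** *Fix $\kappa\ge4$ and let $\mu\to\infty$.*

*(a) When $c\ge2$ is fixed, $M_\kappa(\mu,c)=\Theta(\mu^{2-1/c})$.*

*(b) When $c\to\infty$ and $c=\mu^{\gamma+o(1)}$ with $\gamma\ge0$, $M_\kappa(\mu,c)=\mu^{\max\{2-2\gamma,\,1\}+o(1)}$.*

Thus, for $c\ge2$, the sample complexity is $\mu^{1+o(1)}$ if and only if $c\ge\mu^{1/2-o(1)}$. The number of input variables does not enter the bounds.

### 3.2 A worst-case model

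Put

$$k=\left\lfloor\frac{\mu^{1-1/c}}{250c}\right\rfloor,\qquad \nu=\mu-1-k,\qquad q=\frac{k(1+50c)}{\mu},\qquad w=\frac{1/2-q}{\nu}, \tag{4}$$

and let $\epsilon>0$ be small. A function $f\in H$ has the $\mu$ parameters $\theta,\alpha_1,\dots,\alpha_\nu,\beta_1,\dots,\beta_k$, and its values are as follows.

| Location | Mass under $\rho$ | Value of $f$ |
|---|---|---|
| anchor $o$ | $1/2$ | $\theta$ |
| cell point $(i,s)$, $1\le i\le\nu$, $s\in[-1,1]$ | $w$ per cell, uniform in $s$ | $\alpha_i+\epsilon s\theta$ |
| rare point $r_j$, $1\le j\le k$ | $1/\mu$ | $\beta_j$ |
| decoy $d_j$, $1\le j\le k$ | $50c/\mu$ | $\epsilon^2\theta+\epsilon^{4j}\beta_j$ |

Stage 1 typically determines most of the $\beta_j$ through decoys, so their variances have very different magnitudes. Stage 2 must then find the rare points. However, almost any common point slightly reduces the largest variance, and this outweighs the complete removal of any smaller one. The method therefore rejects the rare points it needs, except for the currently worst one. It collects them in a prescribed order, waiting about $\mu/c$ steps for each. It departs from this order essentially only when all $c$ candidates are uncommon, and making that event unlikely forces the exponent $1-1/c$ in Eq.(4).

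This model is extremely ill-conditioned, and Theorem 1 concerns the method in exact arithmetic. For implementations, Sugiyama and Ogawa suggest a small tolerance in the independence test and a regularized inverse. Those variants are not analyzed here.

## 4 Guarded multi-point-search

In this section, we remove the delay by keeping poor sample points out of the criterion of Stage 1. For a list $S$ of deficiency $k\ge1$, define

$$F_S=\left\{x:\ J_S(x)\le\frac{2(1+T_S)}{k}\right\}. \tag{5}$$

**Definition 3 (Guarded multi-point-search)** *Start with an empty list $S$. While $|S|<\mu$, draw $c$ independent candidates from $\rho$, sample a minimizer $x$ of $J_S$, and append $x$ to $S$ only if $x\in F_S$. Then run Stage 2 of Definition 1 with all the points sampled.*

**Theorem 2** *Let $c\ge1$ and $\mu\ge2$. Let $\tau$ be the first $m$ for which $G_m$ is invertible and $T_m\le1$.*

*(a) In every $\kappa$-bounded model, the guarded method satisfies*

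$$E\tau\le C_0\left(\mu+\frac{\kappa\mu\log\mu}{c}\right),$$

*where $C_0$ is an absolute constant.*

*(b) There is a $1$-bounded model in which every method that samples one of $c$ fresh draws from $\rho$ per step has $E\tau\ge\max\{\mu,(\mu\log\mu)/c\}$.*

For fixed $\kappa$, about $\log\mu$ candidates per step are therefore necessary and sufficient for a linear sample size. Chen and Price (2019) obtained $O(\mu)$ labels from $O(\kappa\mu\log\mu)$ unlabeled points by spectral sparsification. Theorem 2 reaches these orders with the original greedy criteria, committing to one point from each batch.

## 5 Exhaustive search

In this section, Eqs.(2) and (3) are optimized over the whole domain, and the optima are assumed to be attained. No bound on the kernel is needed.

**Theorem 3** *The exhaustive two-stage scheme has the following properties.*

*(a) In every model and for every $M\ge\mu$,*

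$$T_M\le\frac{12\mu}{M-\mu+12}.$$

*(b) When $\rho$ is uniform on $N>\mu$ points and no point may be sampled twice, for $\mu\le M\le N$,*

$$T_M\le\frac\mu N+\left(1-\frac\mu N\right)\frac{12\mu}{M-\mu+12}.$$

Case (b) is the setting of Kozyrev and Osinsky (2026). Its right-hand side is at most $13$ times the volume sampling bound $\mu(N-\mu+1)/(N(M-\mu+1))$.

In a $\kappa$-bounded model, every design of full rank has $T_M\ge\mu^2/\operatorname{tr}G_M\ge\mu/(\kappa M)$. Hence the greedy optimal design is within a factor $24\kappa$ of the globally optimal design for all $M\ge2\mu$ simultaneously.

## 6 Conclusion

We determined the worst-case sample complexity of multi-point-search, up to a constant factor for fixed $c$ and up to logarithmic factors for all $c\ge2$. It is not monotone in the number of candidates, although both passive learning and exhaustive search are efficient. A test in Stage 1 restores the optimal order. The remaining logarithmic factors and the effect of a fixed numerical tolerance are left open.

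# Appendix

Throughout, $\Lambda=\kappa\mu$, and $\preceq$ is the positive semidefinite order.

## A Two lemmas

Call a list *guarded* if each entry lies in the set (5) of the entries before it. Such a list is linearly independent. The first lemma is a quantile form of the averaging argument of Osinsky (2023).

**Lemma 1** *Let $S$ be a guarded list of deficiency $k$ in a $\kappa$-bounded model.*

*(a) If $k\ge1$, then $\rho(F_S)\ge k/(2\Lambda)$.*

*(b) $T_S\le2\mu^2$. If $k\ge1$, then also $T_S\le(\mu/k)^2$.*

*(c) If $G\succeq G_S$ is invertible, the $\mu-k$ smallest eigenvalues of $G^{-1}$ sum to at most $T_S$.*

*Proof.* Consider the function

$$\|P_S\psi_x\|^2-\frac{k\,(1+\psi_x^*G_S^\dagger\psi_x)}{2(1+T_S)}.$$

It has mean $k/2$ by Eq.(1), it is at most $\Lambda$, and it is nonnegative exactly on $F_S$. This gives (a).

An entry added at deficiency $j$ multiplies $1+T$ by at most $1+2/j$. Hence

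$$1+T_S\le\frac{(\mu+1)(\mu+2)}{(k+1)(k+2)},$$

which gives (b). Part (c) follows from the monotonicity of eigenvalues. ■

**Lemma 2** *In Stage 2 in a $\kappa$-bounded model, let $\Sigma_k$ be the sum of the $k$ largest eigenvalues of $B=G^{-1}$. The conditional expected decrease of $T$ in the next step is at least*

$$\frac{\Sigma_k^2}{(1+T)(\Lambda/c+k)}.$$

*Proof.* Let $Q$ project onto the corresponding eigenvectors. For the $i$-th candidate, with sampling function $\psi$ and gain $g_i$, put

$$a_i=\psi^*QB\psi,\qquad w_i=\|Q\psi\|^2,\qquad y_i=1+\psi^*B\psi.$$

Their means are $\Sigma_k$, $k$ and $1+T$. The Cauchy–Schwarz inequality gives $a_i^2\le w_iy_ig_i$. Since the maximum of the $g_i$ is at least their average with weights $w_i$, and $w_i\le\Lambda$,

$$\max_ig_i\ge\sum_{i=1}^c\frac{a_i^2/y_i}{\Lambda+\sum_{j\ne i}w_j}.$$

This also holds when all $w_i$ vanish. In each term the numerator and denominator are independent. The claim follows from Jensen's inequality and $E(a_i^2/y_i)\ge(Ea_i)^2/Ey_i$. ■

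## B Proof of Theorem 1 (a)

If $k=0$ in Eq.(4), then $\mu^{2-1/c}/c^2\le125\mu$ and there is nothing to prove. Let $k\ge1$. Then

$$q<\tfrac14\mu^{-1/c},\qquad kq^{c-1}\le1,\qquad \frac1{4\mu}<w<\frac{0.6}{\mu}. \tag{6}$$

We fix $\mu$ and $c$, consider at most $\mu^2$ samples, and let $\epsilon\to0$. Implied constants in this proof may depend on $\mu$ and $c$, but not on the sample.

Let $e_i\in H$ represent the functional $f\mapsto\alpha_i$. Since $s$ has mean zero, the $e_i$ are orthogonal to one another, to $\psi_o$ and to all $\psi_{r_j}$, and $\|e_i\|^2=1/w$. Moreover,

$$\psi_{(i,s)}=e_i+\epsilon s\psi_o,\qquad \psi_{d_j}=\epsilon^2\psi_o+\epsilon^{4j}\psi_{r_j},\qquad \|\psi_o\|^2\to2.$$

An atom $x$ of mass $p$ has $\|\psi_x\|^2\le1/p$, because $p|f(x)|^2\le\|f\|^2$. Thus the model is $4$-bounded for small $\epsilon$.

**Stage 1.** Call a cell point *fresh* if its cell has not been sampled. Call a step *exceptional* if it has no fresh candidate. Suppose that either only fresh points have been sampled or the anchor has been sampled. Then $\psi_o^*G^\dagger\psi_o\le1$; in the former case this holds because the nonzero eigenvalues of $G$ are at least $1/w$. The criterion therefore satisfies the following bounds.

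- A fresh point has $J\le w(1+\epsilon^2)<1/\mu$.
- An atom has $J\ge\|\psi_x\|^{-2}\ge1/\mu$.
- A point in a sampled cell has $\|P\psi_x\|^2\le8\epsilon^2$, so $J\ge1/(8\epsilon^2)$.

Hence a fresh candidate is selected whenever one is present.

Since $\nu<\mu$, there is a first exceptional step. At that step the projection of $\psi_o$ onto the span of the sample is $O(\epsilon)$. The anchor therefore has $J=O(1)$, whereas $J\to\infty$ for decoys and for points in sampled cells. So the anchor is selected if it is a candidate and no rare point is.

Given that the step is exceptional, the candidates are independent. Each is the anchor with probability at least $1/2$, and each is rare with probability at most $2k/\mu$. The event $\mathcal E$ that the anchor is selected at this step thus has probability at least $3/4-2ck/\mu\ge0.74$.

Condition on $\mathcal E$. After that step, the possible candidates in Stage 1 are the fresh points and the members of unsampled pairs $\{r_j,d_j\}$. Exactly $k$ more exceptional steps occur. In each of them a candidate is rare with probability $1/(1+50c)$. Call $j$ *closed* if $r_j$ has been sampled, and *open* otherwise. Stage 1 closes at most $k/50$ indices in expectation. It ends with the anchor, every cell and every pair sampled.

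**The variance in Stage 2.** Take $\sigma=1$. Regard each cell and each pair as a block. On block $b$, write $f(x)=u(x)\theta+v(x)\gamma_b$, where $\gamma_b$ is the parameter of the block. With sums over the samples in $b$, put

$$V_b=\sum v^2,\qquad U_b=\frac{\sum uv}{V_b},\qquad \Omega_b=\sum(u-U_bv)^2.$$

Let $\Omega$ be the number of samples at the anchor plus $\sum_b\Omega_b$. In the parameters $\theta$ and $\gamma_b+U_b\theta$, the design matrix has orthogonal columns. The variance of the learning result is therefore $1/\Omega$ at the anchor, and at a point $x$ of block $b$ it is

$$\frac{v(x)^2}{V_b}+\frac{(u(x)-U_bv(x))^2}{\Omega}.$$

There are three kinds of blocks.

- A cell with sample mean $\bar s$ has $\Omega_b=\epsilon^2\sum(s-\bar s)^2$ and variance $O(1)$.
- A closed pair has $V_b\ge1$, $\Omega_b=O(\epsilon^4)$ and variance $O(1)$.
- An open pair $j$, with $m_j\ge1$ samples at $d_j$, has $\Omega_b=0$. Its variance is $1/m_j$ at $d_j$ and $\epsilon^{-8j}(1/m_j+\epsilon^4/\Omega)$ at $r_j$.

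Let $h$ be the largest open index. Integrating over $\rho$ gives

$$\mu\epsilon^{8h}T=\frac1{m_h}+\frac{\epsilon^4}{\Omega}+O(\epsilon^8),\qquad 1\le\Omega=O(1). \tag{7}$$

**The choices in Stage 2.** Sampling $r_j$ with $j\ne h$ changes $\Omega$ by $O(\epsilon^4)$, so it decreases Eq.(7) by $O(\epsilon^8)$. Sampling the anchor, or a cell point with $|s-\bar s|\ge\sqrt\epsilon$, increases $\Omega$ by at least $\epsilon^3/2$. This decreases Eq.(7) by at least a constant times $\epsilon^7$. For small $\epsilon$, an index can therefore be closed only in the following cases:

- $r_h$ is a candidate;
- some candidate is a cell point with $|s-\bar s|<\sqrt\epsilon$;
- all candidates belong to pairs, and at least one is rare.

By Eq.(6), their total probability is at most

$$\frac c\mu+c\sqrt\epsilon+\frac{ck}{\mu}q^{c-1}\le\frac{3c}\mu.$$

Let $n=\lfloor k\mu/(100c)\rfloor$. After $\mu+n$ samples, the expected number of closed indices given $\mathcal E$ is at most $k/50+3k/100=k/20$. By Markov's inequality, some index is still open with probability at least $0.74\cdot0.95>2/3$. In that case $T_{\mu+n}\ge\epsilon^{-8}\mu^{-3}>1$.

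Since $T$ does not increase in Stage 2, we have $M_\kappa(\mu,c)\ge\mu+n+1\ge k\mu/(100c)$. The theorem follows from $k\ge\mu^{1-1/c}/(500c)$. ■

## C Proof of Theorem 1 (b)

Implied constants now depend only on $\kappa$. Put

$$k_0=\min\left\{\mu,\left\lfloor\frac{4\Lambda\log\mu}{c}\right\rfloor\right\},\qquad k_1=\lceil2\kappa\mu^{1-1/c}\rceil,\qquad k_*=\min\{k_0,k_1\},$$

$$n=\lceil C_1(\mu\log^3\mu+\mu k_*/c)\rceil,$$

where $C_1=C_1(\kappa)$ is chosen in Step 6. Take $\mu\ge32$ so large that $\Lambda\le\mu^2$ and $n\le\mu^3$.

**Step 1: the beginning of Stage 1.** Suppose that the sample $S$ so far is guarded and has deficiency $k$. Each candidate lies in $F_S$ with probability at least $k/(2\Lambda)$, since the conditioning in Definition 1 can only increase this probability. If some candidate lies in $F_S$, so does the selected one. Hence the list $S_0$ of the first $\mu-k_0$ samples is guarded, except with probability at most

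$$\sum_{k_0<k\le\mu}e^{-ck/(2\Lambda)}\le\frac1\mu.$$

We condition on an outcome of Stage 1 in which $S_0$ is guarded, and study the first $n$ steps of Stage 2. For step $t$, let $\psi_t$ be the selected sampling function and let $B_t$ be the value of $G^{-1}$ before the step. Put

$$\ell_t=\psi_t^*B_t\psi_t,\qquad s_t=\frac{\ell_t}{1+\ell_t}.$$

**Step 2: the total leverage.** We show that

$$E\sum_{t\le n}s_t=O\left(\mu\log\mu+\sqrt{\mu n}\,\log^{3/2}\mu\right). \tag{8}$$

Let $P=P_{S_0}$ and $z_t=P\psi_t$. Call step $t$ *novel* if $z_tz_t^*\not\preceq\sum z_uz_u^*$, where the sum runs over the earlier novel steps. Let $N_{\rm nov}$ be the number of novel steps. We bound it by adapting the first moment argument for longest increasing subsequences (Hammersley, 1972). Related square-root bounds for smoothed data appear in Block, Rakhlin, and Shetty (2024).

Call a sequence of vectors $v_i$ in the range of $P$ *expanding* if $v_iv_i^*\not\preceq\sum_{j<i}v_jv_j^*$ for all $i$. Let $\Gamma=\sum_iv_iv_i^*$. The last vector $v$ satisfies $v^*\Gamma^\dagger v>1/2$, since otherwise $vv^*\preceq\Gamma/2$ and hence $vv^*\preceq\Gamma-vv^*$. As $\sum_iv_i^*\Gamma^\dagger v_i\le k_0$, at most $2k_0$ of the vectors can come last. By induction, any $L$ indexed vectors have at most $(2k_0)^L$ expanding orderings.

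The novel steps give an expanding subsequence of the $cn$ projected candidates, which are independent and identically distributed. By exchangeability,

$$\Pr(N_{\rm nov}\ge L)\le\binom{cn}{L}\frac{(2k_0)^L}{L!}\le\left(\frac{2e^2k_0cn}{L^2}\right)^L.$$

This is at most $2^{-L}$ for $L\ge6\sqrt{k_0cn}$. Since $k_0c\le4\Lambda\log\mu$,

$$EN_{\rm nov}\le12\sqrt{\Lambda n\log\mu}+1. \tag{9}$$

Let $\widehat G$ be $G_\mu$ plus the sum of $\psi_u\psi_u^*$ over the novel steps so far. By Lemma 1 (b), $I-P\preceq2\mu^2G_{S_0}$. Hence every $y=(I-P)\psi_x$ satisfies $yy^*\preceq2\mu^4\widehat G$. We use the inequality $(a\pm b)(a\pm b)^*\preceq2aa^*+2bb^*$ twice. At a step that is not novel, it gives first $z_tz_t^*\preceq(2+4n\mu^4)\widehat G$ and then $\psi_t\psi_t^*\preceq16\mu^7\widehat G$. Therefore

$$\widehat G\preceq G\preceq\mu^{11}\widehat G$$

throughout the $n$ steps.

The quantity $\log\det G-\log\det\widehat G$ starts at $0$ and never exceeds $11\mu\log\mu$. A step that is not novel increases it by $\log(1+\ell_t)\ge s_t$. A novel step decreases it by at most $11\log\mu$, because $\psi_t^*\widehat G^{-1}\psi_t\le\mu^{11}\ell_t$. Thus

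$$\sum_{t\le n}s_t\le11\mu\log\mu+(1+11\log\mu)N_{\rm nov}.$$

Together with Eq.(9), this proves Eq.(8).

**Step 3: few steps have a large gain.** Call a step *large* if it decreases $T$ by at least $\operatorname{tr}B^2/(8T)$, where $B$ and $T$ are taken before the step. We show that the number of large steps always satisfies

$$N_{\rm large}\le72\sum_{t\le n}s_t+18\mu. \tag{10}$$

First consider consecutive steps leading from $(G,B,T)$ to $(G',B',T')$, and put $W=G^{1/2}(B-B')G^{1/2}$. Then $0\preceq W\preceq I$. The Sherman–Morrison formula and $G\preceq B_u^{-1}$ give

$$\operatorname{tr}W=\sum_u\frac{\psi_u^*B_uGB_u\psi_u}{1+\ell_u}\le\sum_us_u.$$

Since $T-T'=\operatorname{tr}(BW)$ and $\operatorname{tr}W^2\le\operatorname{tr}W$, we obtain

$$(T-T')^2\le\operatorname{tr}B^2\cdot\sum_us_u. \tag{11}$$

For an integer $j$, let epoch $j$ consist of the steps that start with $T\in(2^j,2^{j+1}]$. For a nonempty epoch, let $R_j\in[1,\mu]$ be the largest value of $T^2/\operatorname{tr}B^2$ at the start of one of its steps. Each large step of the epoch decreases $T$ by at least $2^j/(8R_j)$. So the epoch contains at most $8R_j+1\le9R_j$ large steps.

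Start from a step attaining $R_j$, and continue until $T$ first falls to half its value or less. All these steps belong to epochs $j$ and $j-1$. By Eq.(11), $R_j$ is at most four times the sum of $s_u$ over these two epochs. If the halving is not completed by step $n$, then $T_{\mu+n}\in(2^{j-1},2^{j+1}]$. This happens for at most two values of $j$, and for them we use $R_j\le\mu$. Summing over $j$ gives Eq.(10).

**Step 4: reducing the deficiency.** For the analysis only, keep a guarded list $S$, initially $S_0$. Append to it each sample of Stage 2 that lies in $F_S$. *Phase I* lasts while the deficiency $k$ of $S$ exceeds $k_*$.

This phase is empty unless $k_*=k_1$. By Lemma 1 (a), all $c$ candidates lie in $F_S$ with probability at least $(k/(2\Lambda))^c$. When $k_*=k_1$, the expected length of Phase I is therefore at most

$$\sum_{k>k_1}\left(\frac{2\Lambda}{k}\right)^c\le\frac{k_1}{c-1}\left(\frac{2\Lambda}{k_1}\right)^c\le\frac{2\mu k_*}{c}. \tag{12}$$

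**Step 5: repairing the remaining directions.** *Phase II* consists of the steps after Phase I that start with $T>\mu^9$. At such a step, put

$$Z(x)=\frac{\psi_x^*B^2\psi_x}{\operatorname{tr}B^2},\qquad Y(x)=\frac{1+\psi_x^*B\psi_x}{1+T},\qquad \mathcal R=\left\{Z\ge\frac{1+Y}{4}\right\}.$$

Both $Z$ and $Y$ have mean $1$, and $Z\le\Lambda$. The function $Z-(1+Y)/4$ has mean $1/2$, so $\rho(\mathcal R)\ge1/(2\Lambda)$. Call the step a *repair* if its sample lies in $\mathcal R$.

We claim that there are at most $4k_*$ repairs. Consider

$$\Phi=\log\det(G+\mu^{-2}I)-\log\det(G+\mu^{-6}I),$$

which is nonnegative and nonincreasing. An eigenvalue $\lambda$ of $G$ contributes at most $\min\{4\log\mu,\ \mu^{-2}/\lambda\}$. By Lemma 1 (b) and (c), $\Phi\le4k_*\log\mu+2$ at the end of Phase I.

At a repair, $\operatorname{tr}B^2\ge T^2/\mu>\mu^{17}$. The eigenvalues of $B$ below $\mu^6$ thus contribute at most $\mu^{12}\Lambda/\mu^{17}\le1/8$ to $Z$. Since $Z\ge1/4$, the selected $\psi$ has squared norm at least $1/8$ on the eigenspaces of $G$ with $\lambda\le\mu^{-6}$. Hence $\Phi$ decreases by

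$$\log\frac{1+\psi^*(G+\mu^{-6}I)^{-1}\psi}{1+\psi^*(G+\mu^{-2}I)^{-1}\psi}\ge\log\frac{\mu^6/16}{2\mu^4}\ge\log\mu.$$

As $\log\mu>2$, the claim follows.

Let $\mathcal L=\{x:g(x)\ge\operatorname{tr}B^2/(8T)\}$. Since $g=(Z/Y)\operatorname{tr}B^2/(1+T)$, we have $\mathcal R\subset\mathcal L$. If $\rho(\mathcal L)\ge1/c$, the step is large with probability at least $1/2$. Otherwise, we use the fact that a repair occurs whenever one candidate lies in $\mathcal R$ and all the others lie outside $\mathcal L$. This event has probability at least

$$\frac{c}{2\Lambda}\left(1-\frac1c\right)^{c-1}\ge\frac{c}{6\Lambda}.$$

In either case, conditionally on the past,

$$1\le2\Pr(\text{large})+\frac{6\Lambda}{c}\Pr(\text{repair}).$$

Summing over the steps, the expected number of Phase II steps among the first $n$ is at most

$$2EN_{\rm large}+24\Lambda k_*/c. \tag{13}$$

**Step 6: reaching the noise level.** By Eqs.(8), (10), (12) and (13), the expected number of the first $n$ steps that belong to Phase I or II is

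$$O\left(\mu k_*/c+\mu\log\mu+\sqrt{\mu n}\,\log^{3/2}\mu\right).$$

The implied constant does not depend on $C_1$, so this is at most $n/4$ for a suitable $C_1$. If $T_{\mu+n}>\mu^9$, all $n$ steps belong to these phases. By Markov's inequality, this has probability at most $1/4$.

While $T>1$, Lemma 2 with $k=\mu$ gives an expected decrease of at least $T/(4\Lambda)$ per step. Thus $E[T\mathbf 1_{\{T>1\}}]$ contracts by the factor $1-1/(4\Lambda)$. Starting from $T\le\mu^9$, another $\lceil40\Lambda\log\mu\rceil$ steps give $T\le1$ except with probability $1/\mu$.

The total failure probability is at most $1/4+2/\mu<1/2$, and the sample size is $O(\mu\log^3\mu+\mu k_*/c)$. When $c\le\log\mu$, use $k_*\le k_1$. When $c>\log\mu$, use $k_*\le k_0$ and $\mu^{1/c}\le e$. In both cases $\mu k_*/c=O(\min\{c,\log\mu\}\,\mu^{2-1/c}/c^2)$. ■

## D Proof of Theorem 2

We first prove (a). At deficiency $k$, Lemma 1 (a) shows that a step extends $S$ with probability at least $1-e^{-ck/(2\Lambda)}$. Since $1/(1-e^{-y})\le1+1/y$ for $y>0$, the expected length of the first stage is at most $\mu+2\Lambda(1+\log\mu)/c$. At its end, $T\le2\mu^2$.

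In Stage 2 with $T>1$, take $k=\min\{\mu,\lceil2\mu/\sqrt T\rceil\}$. Apply Lemma 1 (b) and (c) to the first $\mu-k$ entries of $S$. This gives $\Sigma_k\ge3T/4$. By Lemma 2, the expected decrease of $T$ is at least $T/(4a(T))$, where

$$a(t)=\Lambda/c+1+2\mu/\sqrt t.$$

Define $\varphi$ by $\varphi(0)=0$, $\varphi'(t)=a(1)$ for $t\le1$, and $\varphi'(t)=a(t)/t$ for $t\ge1$. This function is nonnegative, increasing and concave. Hence $\varphi(T)$ decreases by at least $1/4$ in conditional expectation at each step with $T>1$. The expected number of such steps is at most

$$4\varphi(2\mu^2)\le4\left[a(1)+(\Lambda/c+1)\log(2\mu^2)+4\mu\right],$$

which proves (a).

For (b), let $H$ consist of all functions on $\mu$ equally likely points. The matrix $G_\tau$ is invertible only if every point has been sampled. Thus $\tau\ge\mu$, and every point occurs among the first $c\tau$ candidates. The expected number of draws needed to see every point is $\mu\sum_{j\le\mu}1/j\ge\mu\log\mu$. ■

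## E Proof of Theorem 3

For each nonzero eigenvalue $\lambda_i$ of $G$, put

$$u_i=\frac1{\lambda_i}\ \text{ in case (a)},\qquad u_i=\frac{N/\lambda_i-1}{N-\mu}\ \text{ in case (b)},$$

and let $U=\sum_iu_i$. In case (b) we have $G\preceq NI$, so $u_i\ge0$. In both cases it suffices to prove $U_M\le12\mu/(M-\mu+12)$. We use two estimates.

(i) A step of Stage 1 at deficiency $k$ increases $U$ by at most $(1+U)/k$.

(ii) A step of Stage 2 decreases $U$ by at least $\sum_iu_i^2/(1+U)$.

In case (a), integrate the numerators and denominators of Eqs.(2) and (3) using Eq.(1). The ratio of the integrals lies between the minimum and the maximum of the pointwise ratio, which gives (i) and (ii).

In case (b), after $m$ samples, sum instead over the $N-m$ unused points, for which $\sum\psi_x\psi_x^*=NI-G$. In Stage 1 this gives

$$N\min_xJ(x)\le\frac{N-m+(N-\mu)U}{k}.$$

The increase of $U$ is $(N\min J-1)/(N-\mu)$ and $m+k=\mu$, so (i) follows. In Stage 2 it gives

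$$N\max_xg(x)\ge\frac{\sum_i(N/\lambda_i)(N/\lambda_i-1)}{N-m+(N-\mu)U}\ge\frac{(N-\mu)\sum_iu_i^2}{1+U}.$$

The decrease of $U$ is $N\max g/(N-\mu)$, so (ii) follows.

By (i), $1+U\le(\mu+1)/(k+1)$ when the deficiency is $k$. In particular, $U_\mu\le\mu$. Since $u_i$ decreases with $\lambda_i$, the monotonicity of eigenvalues shows that throughout Stage 2 the $\mu-k$ smallest $u_i$ sum to at most $\mu/(k+1)$, for every $k$.

If $U>2$, take $k=\lfloor2\mu/U\rfloor$, so that $1\le k<\mu$. The $k$ largest $u_i$ then sum to at least $U/2$. Hence

$$\sum_iu_i^2\ge\frac{U^2}{4k}\ge\frac{U^3}{8\mu},$$

and (ii) gives a decrease of at least $U^2/(12\mu)$. If $U\le2$, then $\sum_iu_i^2\ge U^2/\mu$ gives a decrease of at least $U^2/(3\mu)$.

Consequently, as long as $U>0$, each step of Stage 2 increases $1/U$ by at least $1/(12\mu)$. Together with $U_\mu\le\mu$, this yields $U_M\le12\mu/(M-\mu+12)$. ■
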